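# Neural Feature Dynamics via Gaussian Isometries: A Short Proof of the Infinite-Depth Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

*Neural Feature Dynamics* (NFD) models feature learning in deep residual networks and Transformers by a forward–backward stochastic differential equation. Anonymous (2026) states that mean-field recursions for the first two forward and backward passes converge to NFD with mean-square error $O(1/L)$ at depth $L$. The statement has three versions: two-layer blocks, decoupled backward weights, and attention. Each assumes that the limit exists and has uniformly positive definite covariances. We give one short, self-contained proof of all three, with neither assumption. Each weight matrix is realized as a linear isometry into Gaussian random variables. The recursion then becomes an Euler scheme in a Hilbert space, and one Grönwall estimate gives the rate. Removing positive definiteness is essential for attention, where we show that it always fails.

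## 1. Introduction

Depth is one of the main axes along which Transformers are scaled, and large-depth limits are a basic tool for predicting which parts of a deep model keep learning. Under depth-$\mu$P, residual branches are multiplied by $L^{-1/2}$ (Yang et al., 2024; Bordelon et al., 2024b). Random initial weights then accumulate into a diffusion, while gradient updates accumulate into a drift.

Yao et al. (2025) named this limit NFD and proved convergence to it for one-layer residual blocks under nondegeneracy assumptions. Anonymous (2026), which we call the *source paper*, extends NFD to two-layer blocks and attention. Its main theorem is an $O(1/L)$ convergence rate, stated there in three versions as Theorems B.10, C.1 and D.1. This theorem underlies its conclusion that internal learning is suppressed at large depth.

The source paper outlines a proof. It obtains moment bounds uniform in depth, discards higher-order terms, and refers the rest to a more involved version of Yao et al. (2025, Proposition G.6). We know of no other proof.

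*Table 1.* Ingredients of the two approaches.

| | Source paper | This paper |
|---|---|---|
| Lower bound on covariances | Assumed | Not used |
| Existence of the limit | Assumed | Proved |
| Moment bounds at depth $L$ | Separate estimate | No separate estimate |
| The three systems | Treated by analogy | One argument |

This work replaces that route with a direct coupling. Its main device, the Gaussian isometry or isonormal process, is classical. Yang & Littwin (2023) treat infinite-width weights as operators on random variables, and Chaintron et al. (2026) use isonormal maps for the ODE limit under $1/L$ scaling. We apply the device to the diffusive limit. Our contributions are the following.

- **One proof for three systems.** Two elementary lemmas, a coupling and one Grönwall estimate give the rate for all features and gradients simultaneously. Appendix A contains the whole convergence proof and uses no earlier result on neural networks.

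- **Fewer assumptions.** Covariances may be singular, and existence of the limit follows from Picard iteration in the same Hilbert space.

- **A non-vacuous theorem for attention.** The limiting query and key gradients vanish, so the positive-definiteness hypothesis of source Theorem D.1 is never met. We prove its conclusion without that hypothesis.

Like the three source theorems, our results start from the source paper's mean-field recursions. They make no claim about finite width; see Appendix C.

## 2. Warm-Up: The Depth Limit of a Two-Layer ResNet

We begin with the two-layer block, which already shows all the structure that the proof uses.

**Notation.** Put $\varepsilon=L^{-1/2}$, $t_\ell=\ell/L$ and $I_\ell=(t_{\ell-1},t_\ell]$. A superscript $j\in\{0,1\}$ counts SGD steps, and $K_y:=\mathbb E[y^1(y^0)^\top]$. The loss derivative is evaluated at the initial mean-field output, which is $0$ at every depth. It is therefore a constant, and we absorb it into the learning rates $\eta_\bullet\in\mathbb R$.

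A square-integrable random vector $\xi$ holds the embedding and readout variables. For a weight symbol $M$, the variables $M[y]$ of a given layer are centered and jointly Gaussian, with

$$\mathbb E\big[M[y]\,M[y']\big]=\mathbb E[yy'].\tag{1}$$

Families with different symbols or layers are independent of each other and of $\xi$. Symbols act entrywise on vectors. The backward use of $M$ is a separate symbol $\widetilde M$.

### 2.1. Dynamics at depth $L$

Four passes compute the residual *streams* $h^0,\delta h^0,h^1,\delta h^1$, in this order. Layer $\ell$ reads $h^j=h^j_{\ell-1}$ and $\delta h^j=\delta h^j_\ell$, and forms

$$\begin{aligned}
x^j&=U[h^j]-j\,(\varepsilon\eta_UK_h+\tau)\,\delta x^0,\\
\delta x^j&=\phi'(x^j)\Big(\widetilde W[\delta h^j]-j\,(\varepsilon\eta_WK_{\delta h}+\tilde\tau)\,\phi(x^0)\Big).
\end{aligned}\tag{2}$$

Terms with the factor $j$ are absent when $j=0$. The *lags* are $\tau=\varepsilon^3\eta_WK_{\phi(x)}$, evaluated in layer $\ell-1$, and $\tilde\tau=\varepsilon^3\eta_UK_{\delta x}$, evaluated in layer $\ell+1$. A lag is $0$ when that layer does not exist. The streams obey

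$$\begin{aligned}
h^j_\ell-h^j_{\ell-1}&=\varepsilon W[\phi(x^j)]-j\varepsilon^2\big(\eta_WK_{\phi(x)}+\eta_UK_hK_{\phi'(x)}\big)\delta h^0,\\
\delta h^j_{\ell-1}-\delta h^j_\ell&=\varepsilon\widetilde U[\delta x^j]-j\varepsilon^2\big(\eta_UK_{\delta x}+\eta_WK_{\delta h}K_{\phi'(x)}\big)h^0.
\end{aligned}\tag{3}$$

Here $\xi=(\xi^0,\xi^1,\nu)$ consists of two Gaussian embeddings and an independent standard Gaussian readout. The passes start from

$$h^j_0=\xi^j-j\eta_E\,\delta h^0_0,\qquad \delta h^j_L=\nu-j\eta_{\rm out}\,h^0_L.$$

This is the system of source Section B.6.

**Decoupled backward weights.** The system of source Section C.5 is obtained by three changes. Replace both coefficients $(\varepsilon\eta_UK_h+\tau)$ and $(\varepsilon\eta_WK_{\delta h}+\tilde\tau)$ in Eq. (2) by $\eta_cK_h$ and $\eta_cK_{\delta h}$, respectively. Delete the terms containing $K_{\phi'(x)}$ from Eq. (3). Set $\eta_U=\eta_W=\eta_c$ there.

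### 2.2. The limiting NFD

The limit is defined by two substitutions.

1. The internal variables at depth $t\in[0,1]$ are given by the same formulas, with the streams evaluated at $t$ and with $\varepsilon=\tau=\tilde\tau=0$. Each $t$ has its own independent Gaussians satisfying Eq. (1).

2. A stream increment $\varepsilon M[\sigma]+\varepsilon^2\beta$ becomes $dw_\sigma+\beta\,dt$, integrated in the direction of the pass. For each symbol $M$, the processes $w_\sigma$ are centered and jointly Gaussian, with

$$\mathbb E[w_\sigma(t)w_{\sigma'}(t')]=\int_0^{t\wedge t'}\mathbb E[\sigma(r)\sigma'(r)]\,dr.\tag{4}$$

Different symbols remain independent of each other and of $\xi$, and the starting rules are unchanged. The streams of a solution are mean-square continuous. These substitutions give source Eqs. (15)–(22) and, in the decoupled case, source Eqs. (28)–(35).

**Theorem 2.1** (source Theorems B.10 and C.1, with fewer assumptions). *Let $\phi$ and $\phi'$ be Lipschitz. In both the coupled and the decoupled case, the NFD has a solution. For every solution there is a constant $C$ such that, for every $L\ge1$, the depth-$L$ system can be constructed on an extension of the solution's probability space with*

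$$\max_\ell\ \mathbb E\Big[|\theta^0_\ell-\theta^0(t_\ell)|^2+|\theta^1_\ell-\theta^1(t_\ell)|^2\Big]\le\frac CL\tag{5}$$

*simultaneously for $\theta\in\{x,h,\delta x,\delta h\}$.*

The maximum runs over all layers where the variable is defined: $0\le\ell\le L$ for streams and $1\le\ell\le L$ for internal variables.

## 3. The Depth Limit in Deep Transformers

We now turn to attention. Features and gradients become column vectors indexed by $S$ tokens, and each $K_y$ is an $S\times S$ matrix.

### 3.1. Attention dynamics

In matrix form, the recursion of source Sections D.1–D.4 reads as follows, with $y$ ranging over $\{q,k,v\}$ and softmax applied to each row:

$$\begin{aligned}
y^j&=W_y[h^j]-j(\varepsilon\eta_yK_h+\tau)\,\delta y^0,\\
b^j&=\mathbb E[q^j(k^j)^\top],\qquad a^j=\operatorname{softmax}(b^j),\qquad o^j=a^jv^j,\\
\delta o^j&=\widetilde W_o[\delta h^j]-j(\varepsilon\eta_oK_{\delta h}+\tilde\tau)\,o^0,\\
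c^j_{sr}&=a^j_{sr}\,\mathbb E[\delta o^j_s(v^j_r-o^j_s)],\\
\delta q^j&=c^jk^j,\qquad\delta k^j=(c^j)^\top q^j,\qquad\delta v^j=(a^j)^\top\delta o^j.
\end{aligned}\tag{6}$$

The lags are $\tau=\varepsilon^3\eta_oK_o$ from layer $\ell-1$ and $\tilde\tau=\varepsilon^3\sum_y\eta_yK_{\delta y}$ from layer $\ell+1$. The streams obey

$$\begin{aligned}
h^j_\ell-h^j_{\ell-1}&=\varepsilon W_o[o^j]-j\varepsilon^2\big(\eta_oK_o+\eta_va^1K_h(a^0)^\top\big)\delta h^0,\\
\delta h^j_{\ell-1}-\delta h^j_\ell&=\varepsilon\sum_y\widetilde W_y[\delta y^j]-j\varepsilon^2\Big(\sum_y\eta_yK_{\delta y}+\eta_o(a^1)^\top K_{\delta h}\,a^0\\
&\hspace{9em}+\eta_kc^1K_h(c^0)^\top+\eta_q(c^1)^\top K_hc^0\Big)h^0.
\end{aligned}\tag{7}$$

The first forward pass starts from the token embeddings. The first backward pass starts from $(\nu,0,\dots,0)^\top$. Each later pass starts from any fixed linear function of $\xi$ and the final values of earlier passes, which allows for updates of the embedding and readout. The substitutions of Section 2.2 give source Eqs. (36)–(51).

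**Theorem 3.1** (source Theorem D.1, without its assumptions). *The attention NFD has a solution. For every solution, the conclusion of Theorem 2.1 holds simultaneously for $\theta\in\{q,k,v,o,h,\delta q,\delta k,\delta v,\delta o,\delta h\}$.*

### 3.2. Attention covariances are singular

The source theorem assumes that the second-moment matrices of $\delta q$ and of $\delta k$ are uniformly positive definite. Both matrices are in fact zero.

**Proposition 3.2.** *In the attention NFD, $b^j=0$, $a^j_{sr}=1/S$, $c^j=0$ and $\delta q^j=\delta k^j=0$ for $j=0,1$.*

*Proof.* At $\varepsilon=\tau=\tilde\tau=0$, the vectors $q^j,k^j,v^j,\delta o^j$ come from four different symbols. They are therefore centered and independent, whatever the streams are. This gives $b^j=0$ and $c^j=0$, and the rest follows from Eq. (6). ∎

An argument that needs these matrices to be invertible therefore gives no information about attention.

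## 4. One Mechanism Behind the Three Limits

Let $Y_\ell$ list the streams read by layer $\ell$, and let $\boldsymbol\tau_\ell$ list its lags. We call $P_\ell=(Y_\ell,\varepsilon,\boldsymbol\tau_\ell)$ the *input* of the layer. Its limiting counterpart is $P(t)=(Y(t),0,0)$. The convergence proof uses only three properties of the formulas, which are the same in every layer.

**(S1) Internal variables.** Each internal variable is built by finitely many sums, products, expectations and globally Lipschitz functions. The starting ingredients are constants, $\varepsilon$, the lags, and the quantities $M[y]$ and $\mathbb E[yy']$ for entries $y,y'$ of $Y_\ell$. We call the symbols used here *inner*.

**(S2) Increments.** Each stream increment has the form

$$\varepsilon\sum_MM[\sigma_M]+\varepsilon^2\beta.\tag{8}$$

The symbols here are *outer*, and are distinct from the inner ones. Each $\sigma_M$ is internal. The drift $\beta$ is a linear combination of entries of $Y_\ell$ whose coefficients are deterministic internal variables.

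**(S3) Order of passes.** A pass involves only its own stream and lag and those of earlier passes. It starts from a fixed linear function of $\xi$ and the final values of earlier passes. Its lag is $0$, or is $\varepsilon^3$ times one of its deterministic internal variables in the layer it has just crossed.

All three properties can be read off from Eqs. (2)–(3) and (6)–(7), since $\phi$, $\phi'$ and softmax are Lipschitz. The inner symbols are $U,\widetilde W$ for ResNets and $W_q,W_k,W_v,\widetilde W_o$ for attention.

**Theorem 4.1.** *Suppose (S1)–(S3) hold, and fix any solution of the NFD. There is a constant $C$ such that, for every $L\ge 1$, the depth-$L$ system can be constructed on an extension of the solution's probability space so that Eq. (5) holds for every stream and internal variable.*

We prove this in Appendix A. Together with the existence result in Appendix B, it gives Theorems 2.1 and 3.1.

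**Why no lower bound on covariances is needed.** The usual way to couple Gaussian vectors is through square roots of their covariance matrices, and the square root is not Lipschitz near singular matrices. Here every covariance is the Gram matrix of known random variables. We can therefore take $y\mapsto M[y]$ to be one linear isometry, shared by the recursion and its limit. Then

$$\|M[y]-M[y']\|_{L^2}=\|y-y'\|_{L^2},$$

so errors pass through the weights unchanged, and covariance matrices never have to be compared.

## 5. Conclusion

Once weights are realized as Gaussian isometries, convergence to NFD is the convergence of an Euler scheme with locally Lipschitz coefficients. One argument covers two-layer blocks, decoupled backward weights and attention, including the singular covariances that attention produces. Finite-width errors and training horizons that grow with depth are outside its scope.

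## A. Proof of Theorem 4.1

Fix a solution and a depth $L$. Extend the probability space by countably many independent *spare sequences* of i.i.d. standard Gaussians.

Let $H$ be the $L^2$ space of the $\sigma$-field generated by the spare sequences, $\xi$, the streams and processes $w_\sigma$ at rational times, and the inner Gaussians at $t_1,\dots,t_L$. It is separable. By mean-square continuity, it contains the streams and the $w_\sigma$ at all times. We write $\|\cdot\|$ for the norm of $H$ and of the product spaces $H^m\times\mathbb R^d$ in which inputs lie.

### A.1. Two preparatory lemmas

**Lemma A.1.** *Let $(f_\alpha)$ be vectors in a separable Hilbert space $E$. Let $(z_\alpha)\subset H$ be a centered Gaussian family with $\mathbb E[z_\alpha z_{\alpha'}]=\langle f_\alpha,f_{\alpha'}\rangle$, independent of a spare sequence $(\gamma_i)$. Then there is a linear isometry from $E$ into the closed span of the $z_\alpha$ and $\gamma_i$ that sends each $f_\alpha$ to $z_\alpha$.*

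*Proof.* The assignment $f_\alpha\mapsto z_\alpha$ preserves inner products, so it extends to a linear isometry on the closed span of the $f_\alpha$. Send an orthonormal basis of the orthogonal complement to distinct $\gamma_i$. ∎

The values of such a map are centered and jointly Gaussian, and we call it a *Gaussian isometry*. Once a Gaussian isometry $H\to H$ is substituted for each inner symbol, every internal variable and every drift becomes a function of an arbitrary input $P$.

**Lemma A.2.** *On bounded sets of inputs, each internal variable and each drift is a bounded Lipschitz function of $P$ with entries in $H$. The constants do not depend on $H$ or on the isometries.*

*Proof.* Consider the functions of $P$ that are bounded and Lipschitz on bounded sets as maps into $L^p$, for every $1\le p<\infty$. Constants, scalar inputs and inner products $\mathbb E[yy']$ belong to this class. So does $My$, because $M$ is linear and $\|My\|_{L^p}=c_p\|y\|$, where $c_p$ is the $L^p$ norm of a standard Gaussian.

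The class is closed under sums, expectations and Lipschitz functions. It is closed under products by Hölder's inequality:

$$\|AB-A'B'\|_{L^p}\le\|A-A'\|_{L^{2p}}\|B\|_{L^{2p}}+\|A'\|_{L^{2p}}\|B-B'\|_{L^{2p}}.$$

By (S1), it contains every internal variable. By (S2), a drift is a sum of terms $\lambda(P)\,y$, with $\lambda$ a deterministic member of the class and $y$ an entry of $P$. Such terms are bounded and Lipschitz into $H$ on bounded sets. ∎

### A.2. The coupling

Each use of Lemma A.1 below takes a new spare sequence.

**Inner symbols.** For each inner $M$ and each layer $\ell$, the lemma gives a Gaussian isometry $M_\ell:H\to H$ that extends the solution's assignment $y\mapsto M[y]$ at depth $t_\ell$. Write $\theta_\ell(P)$ for an internal variable or drift computed with these isometries. Then

$$\theta(t_\ell)=\theta_\ell(P(t_\ell)).$$

For any $t$, the internal variables $\theta_\ell(P(t))$ have the same joint law as those of the solution at $t$. In particular the deterministic ones agree, so $\beta_\ell(P(t))$ is the solution's drift.

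**Outer symbols.** Fix an outer $M$. For each scalar entry $\sigma$ to which it is applied, set $F_\sigma(t)=\sigma_\ell(P(t))$ for $t\in I_\ell$. By Lemma A.2, $F_\sigma$ is bounded and piecewise continuous, so it lies in $E=L^2([0,1];H)$.

Eq. (4) says exactly that the vectors $\mathbf 1_{[0,t]}F_\sigma$ have the same inner products as the variables $w_\sigma(t)$. Lemma A.1 therefore gives a Gaussian isometry $\widehat M:E\to H$ with

$$\widehat M(\mathbf 1_{[0,t]}F_\sigma)=w_\sigma(t).$$

Define $M_\ell y:=\varepsilon^{-1}\widehat M(\mathbf 1_{I_\ell}\,y)$. Since $I_\ell$ has length $\varepsilon^2$, each $M_\ell:H\to H$ is a Gaussian isometry. The ranges for different $\ell$ are orthogonal and jointly Gaussian, hence independent.

**The depth-$L$ system.** Run the recursion with $M[y]:=M_\ell y$ in layer $\ell$. Eq. (1) holds, and different symbols and layers are independent of each other and of $\xi$. This is therefore a realization of the depth-$L$ system.

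For $t\in I_\ell$, put $\Delta\theta(t)=\theta_\ell(P_\ell)-\theta_\ell(P(t))$. For a forward stream $X$, summing Eq. (8) and subtracting the limiting equation gives

$$X_\ell-X(t_\ell)=X_0-X(0)+\sum_M\widehat M\big(\mathbf 1_{[0,t_\ell]}\Delta\sigma_M\big)+\int_0^{t_\ell}\Delta\beta(t)\,dt.\tag{9}$$

### A.3. Convergence rate

Let $\mathcal B$ be the closed ball of inputs with center $0$ and radius $1+\sup_t\|Y(t)\|$. Below, $C$ denotes constants that depend only on the formulas of the system and on this radius. Lemma A.2 bounds the solution's coefficients $\sigma$ and $\beta$, so Eq. (4) gives

$$\|Y(t)-Y(t')\|\le C|t-t'|^{1/2}.\tag{10}$$

We claim that, for all sufficiently large $L$, the stream error and the lag of every pass have norm at most $C\varepsilon$ in every layer.

We argue by induction on the pass. By (S3), we may delete the coordinates of later passes from all inputs. After reversing the depth variable if necessary, the current stream $X$ runs forward. Put $e_\ell=\|X_\ell-X(t_\ell)\|$. By (S3) and the induction hypothesis, $e_0\le C\varepsilon$.

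Let $n\in\{0,\dots,L\}$ be the largest integer with $P_1,\dots,P_n\in\mathcal B$. For $\ell\le\min(n+1,L)$, the current lag is at most $C\varepsilon^3$, by (S3) and Lemma A.2. Every stream in $P_\ell$ is read at an endpoint of $I_\ell$. Eq. (10) and the induction hypothesis therefore give

$$\|P_\ell-P(t)\|\le e_{\ell-1}+C\varepsilon\qquad\text{for }t\in I_\ell,\quad 1\le\ell\le\min(n+1,L).\tag{11}$$

For $\ell\le n$, take squared norms in Eq. (9). We use the isometry for the noise and Cauchy–Schwarz for the drift, followed by Lemma A.2 and Eq. (11):

$$e_\ell^2\le Ce_0^2+C\int_0^{t_\ell}\Big(\sum_M\|\Delta\sigma_M\|^2+\|\Delta\beta\|^2\Big)dt\le C\varepsilon^2+\frac CL\sum_{m<\ell}e_m^2.$$

The discrete Grönwall inequality yields $e_\ell^2\le C\varepsilon^2(1+C/L)^\ell$. Hence $e_\ell\le C\varepsilon$ for $\ell\le n$, with $C$ independent of $n$ and $L$.

If $n<L$, Eq. (11) now gives $\|P_{n+1}-P(t_{n+1})\|\le C\varepsilon$. For large $L$ this is at most $1$, so $P_{n+1}\in\mathcal B$, contradicting the choice of $n$. Thus $n=L$, and the claim follows.

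After the last pass, we have $P_\ell\in\mathcal B$ and $\|P_\ell-P(t_\ell)\|\le C\varepsilon$ for all $\ell$. Lemma A.2 then gives $\|\theta_\ell(P_\ell)-\theta(t_\ell)\|\le C\varepsilon$ for every internal variable. This proves Eq. (5) for large $L$. Each of the finitely many remaining depths has finite error, so enlarging $C$ covers all $L\ge1$. ∎

## B. Existence of the limit

The source theorems assume existence, so this section is needed only for our stronger statements.

**Proposition B.1.** *Each of the three NFD systems has a solution.*

*Proof.* Set $\varepsilon$ and the lags to $0$. When the earlier streams are bounded, the coefficients of a pass grow at most linearly in its own stream $X$:

$$\sum_M\|\sigma_M\|+\|\beta\|\le C(1+\|X\|).\tag{12}$$

For the ResNets, this holds because $\phi$ grows linearly, $\phi'$ is bounded, and every term has at most one unbounded factor depending on $X$. For attention, the proof of Proposition 3.2 shows that $a^j$ is constant and $c^j=0$, so the coefficients are affine in $X$.

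Let $H$ be generated by $\xi$ and the spare sequences. Lemma A.1, applied to empty families, gives independent Gaussian isometries $M$ on $H$ for the inner symbols and $\widehat M$ on $L^2([0,1];H)$ for the outer ones. Pass by pass, reversing depth for backward passes, we solve

$$X(t)=X(0)+\sum_M\widehat M\big(\mathbf 1_{[0,t]}\,\sigma_M(P(\cdot))\big)+\int_0^t\beta(P(r))\,dr$$

among mean-square continuous paths.

First replace $X$ inside the coefficients by its projection onto the ball of radius $R$. By Lemma A.2, the resulting right-hand side $\Phi$ satisfies

$$\|\Phi X(t)-\Phi X'(t)\|^2\le C_R\int_0^t\|X(r)-X'(r)\|^2\,dr.$$

Some iterate of $\Phi$ is therefore a contraction, and $\Phi$ has a fixed point. By Eq. (12) and Grönwall's inequality, this fixed point is bounded independently of $R$. The projection is thus inactive for large $R$.

The processes $w_\sigma(t)=\widehat M(\mathbf 1_{[0,t]}\sigma(P(\cdot)))$ are Gaussian and satisfy Eq. (4). Adjoining independent inner Gaussians for each $t$ completes the solution. ∎

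## C. On the recursions of the source paper

**Variants in the printed formulas.** We have followed the source paper's derivations, corrected misplaced token indices, and read the learning rate in source Eq. (35) as $\eta_c$. Some of its final displays differ from those derivations:

- Section B.6 has $\phi(x^0)$ in the lag term of $x^1$, where source Eq. (7) gives $\phi'(x^0)$.
- Section C.5 has an extra factor $\phi'(x^0)$ in $x^1$, in both the recursion and the limit.
- The attention interaction terms have $\mathbb E[h^0(h^0)^\top]$ in place of $K_h$, again in both the recursion and the limit.

Each variant satisfies (S1)–(S3) and Eq. (12), so our theorems hold under either reading.

**Finite width.** With tied weights, these recursions omit some correlations caused by weight reuse. For example, take $\phi(x)=x$ and a linear loss, and train only the embedding. At width $N$, let $J$ be the ordered product of the matrices $I+\varepsilon W_\ell U_\ell$, whose weights have independent $\mathcal N(0,1/N)$ entries. The updated output is

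$$N^{-1}\nu^\top J(\xi^1-\eta_EJ^\top\nu).$$

Each factor of $J^\top$ multiplies the expected squared norm by $1+1/L$, so the mean output is $-\eta_E(1+1/L)^L$ at every width. Eqs. (2)–(3) instead give $\mathbb E[\nu h^1_L]=-\eta_E$. Passing from tied finite networks to a mean-field recursion thus requires further response terms, such as those retained by Yao et al. (2026). This is separate from the depth theorems proved here, which compare the stated recursions with their stated limits.

## D. Related Work

**Width and depth limits.** Tensor Programs describe feature learning at infinite width (Yang & Hu, 2021), and depth-$\mu$P extends this description to deep residual networks (Yang et al., 2024). Dynamical mean-field theory gives corresponding equations for ResNets and Transformers (Bordelon et al., 2024a;b). Zhang & Hayou (2026) show that the width and depth limits commute during training in linear residual networks.

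**Neural Feature Dynamics.** The closest earlier convergence proof is that of Yao et al. (2025), for one-layer blocks under nondegeneracy assumptions. The Euler-scheme viewpoint and the use of Grönwall's inequality come from that line of work. The three systems and the rate studied here are due to Anonymous (2026). Yao et al. (2026) study a different question, bounding moments, responses and attention-to-MLP interaction after one update.

**Gaussian isometries.** Infinite-width weights appear as linear operators on random variables in Yang & Littwin (2023). Chaintron et al. (2026) combine isonormal maps with stability estimates in Hilbert space for $1/L$-scaled ResNets, and leave stochastic depth limits outside their scope. Driving a nonlinear diffusion by space-time white noise, in place of a square root of its covariance, is an established technique for Landau-type equations (Funaki, 1984; Guérin, 2003). Our $\widehat M$ is a noise of this kind. The contribution here is to build these isometries around a given NFD solution, so that all forward and backward passes are coupled at once and controlled by a single estimate.
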